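\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\SMSCP}{\textsc{SMSCP}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\begin{center}
{\LARGE\bfseries Prospective Reference Sets for\\[4pt]
State-Matched Conformal Prediction\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
State-matched conformal prediction selects $k$ past scores by looking
only at their states and uses the $m$th smallest as a cutoff. In a time
series, later states carry information about earlier scores, so the
selection can be biased even when the scores are i.i.d. We determine
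which selection rules avoid this bias, among possibly randomized rules
with a finite window and a time-invariant or periodic form. Call a rule
valid if its long-run average coverage is at least $m/(k+1)$ whenever
each score has a fixed continuous law given the past, however the states
depend on that past. We prove that a rule is valid if and only if it is
\emph{prospective}: the total future use of every partly formed
reference set is fixed before its newest score is observed. Hence the
only valid time-invariant rule that ignores the time order of the pool
is uniform random subsampling. For nearest-state matching with window
$n$ and a time-index local-linear state of history length $h$, we
construct a stationary series with i.i.d.\ prediction errors on which
coverage is at most $3\sqrt{(h+1)k/n}$. Prospective rules can still
match states. For any sequence with continuous conditional score laws,
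their average coverage error is at most a matching error plus a boundary
term, with no stationarity, mixing, or concentration assumption.
\end{abstract}

\section{Introduction}

Conformal prediction rests on a simple fact: a new score falls below the
$m$th smallest of $k$ exchangeable, untied scores with probability
$m/(k+1)$ \citep{vovk2005}. Localized methods give priority to
calibration points that resemble the target \citep{guan2023,hore2025},
and several time-series methods do so by retrieving past residuals with
similar contexts \citep{auer2023,neglia2026,heurich2026}. State-Matched
Sequence Conformal Prediction (\SMSCP{}) of \citet{han2026} isolates the
retrieval step. It keeps the unweighted order statistic and changes only
the reference set, which consists of the $k$ nearest states in a rolling
window.

This design suggests a question: \emph{which ways of choosing the
reference set preserve the conformal guarantee?} If the scores are
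i.i.d.\ and the states are independent of them, every choice based on
states does. The states of \SMSCP{}, however, are computed from the
responses. With the time index as input, two consecutive states
determine a response exactly. A rule that never reads a score can
therefore still select on it. \citet{heurich2026} note this possibility
for overlapping histories, and \citet{han2026} control it by assuming
uniform local concentration.

Earlier work gives sufficient conditions or treats particular
procedures. \citet{barber2025} obtain sharp coverage bounds for split
conformal prediction under $\beta$-mixing, without state matching.
\citet{sale2025} show that a symmetry condition on calibration-set
selection suffices for exchangeable data. When covariates are chosen
from past outcomes, \citet{fannjiang2022} and \citet{prinster2024}
recover coverage with weights computed from the sampling densities.
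Adaptive conformal inference \citep{gibbs2021} obtains long-run coverage
by changing the quantile level. Outside conformal prediction,
\citet{miller2018} exhibit a bias from selecting outcomes by their
preceding pattern. The work closest to our counterexamples is that of
\citet{bhattacharjee2025}, who show that adaptive sampling can make a
nearest-neighbor classifier inconsistent and that a smoothness condition
on the sampling restores consistency. We know of no earlier condition on
the selection rule that is both necessary and sufficient.

The condition we find is that the rule must commit to its use of each
score in advance. Sufficiency follows the idea of the optional skipping
theorem of \citet{doob1936}. The main point is the converse: a lower
bound on average coverage, for a single order statistic, already forces
this structure on the whole reference set.

We make three contributions.
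\begin{enumerate}
\item We characterize the valid rules among finite-window, periodic
rules of fixed size (Theorem~\ref{thm:main}). In particular, a valid
time-invariant rule that uses the states must also use the time order of
the pool (Corollary~\ref{cor:blind}).

\item We give rules that match states prospectively. For continuous
conditional score laws, we bound their time-averaged coverage and cutoff
errors without any assumption on temporal dependence
(Theorem~\ref{thm:general}).

\item We quantify the worst-case failure of \SMSCP{} with i.i.d.\
scores. Two state values can cause a loss of order $\sqrt k/n$ when
$n\ge3k$ and the level is fixed (Theorem~\ref{thm:two}). With the
time-index local-linear state and fixed $h$, worst-case coverage tends
to zero as $k/n\to0$ (Theorem~\ref{thm:collapse}).
\end{enumerate}

\section{Method}
\label{sec:method}

\subsection{Problem setup}

Let $(\F_t)_{t\in\mathbb Z}$ be a filtration. The state $Z_t$ takes
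values in a measurable space $\mathcal Z$ and is $\F_{t-1}$-measurable.
The score $R_t$, for example $|Y_t-\hat\mu_t|$, is $\F_t$-measurable.
The following condition is in force throughout.

\begin{assumption}[Continuous scores]
\label{ass:cont}
The conditional distribution function
$G_t(r)=\Pr(R_t\le r\mid\F_{t-1})$ is almost surely continuous in $r$.
\end{assumption}

A \emph{null sequence} is one in which all $G_t$ equal a single
nonrandom function. Its scores are i.i.d., while its states may depend
on earlier scores in any way. In the analysis of \citet{han2026}, both
the state-matching term and the state-information discrepancy vanish on
such a sequence. Any loss of coverage is due to selection alone.

\subsection{Reference-set rules}

Fix integers $1\le m\le k<n$. A \emph{rule} specifies, for every target
$t$, a probability distribution
\[
\pi_t(S\mid z)=\pi_t(S\mid z_{t-n},\ldots,z_t)
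\]
on the $k$-element subsets $S$ of the pool $\{t-n,\ldots,t-1\}$,
measurable in the states. We require it to be invariant under time
shifts by some period $\ell\ge1$, and call it \emph{time-invariant} if
$\ell=1$. The reference set $S_t$ is drawn from $\pi_t(\cdot\mid Z)$
using randomness independent of the filtration. The cutoff $\hat q_t$ is
the $m$th smallest of $\{R_s:s\in S_t\}$. Write
\[
c_t=\Pr(R_t\le\hat q_t),\qquad
\kappa=\frac{m}{k+1},\qquad v=\kappa(1-\kappa).
\]
At nominal level $1-\alpha$ one takes $m=\lceil(k+1)(1-\alpha)\rceil$,
so that $0\le\kappa-(1-\alpha)<1/(k+1)$.

\begin{definition}
A rule is \emph{valid} if
$\liminf_{T\to\infty}T^{-1}\sum_{t=1}^Tc_t\ge\kappa$ on every null
sequence.
\end{definition}

\SMSCP{}, with every pool point eligible, is a time-invariant rule. It
takes the $k$ states nearest to $Z_t$ in the Mahalanobis metric of
$\widehat\Sigma_t$, the pool covariance plus $\varepsilon I$, with a
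fixed tie rule. With the time index as input, its state $Z_t$ is the
intercept and slope of the least-squares fit of $Y_{t-i}$ on $-i$, for
$1\le i\le h$ and $h\ge2$. This is equivalent to the pair
$A_t=\sum_iY_{t-i}$ and $A'_t=\sum_i(h+1-i)Y_{t-i}$. Since
$hY_t=A'_{t+1}-A'_t+A_t$, the states reveal the responses.

A nonempty finite set of times $P$ is a \emph{prefix} of $S$ if
$S\cap(-\infty,\max P]=P$. Its \emph{usage count} along a state path $z$
is
\begin{equation}
\label{eq:usage}
N(P;z)=\sum_{t\in\mathbb Z}\ \sum_{S:\,P\text{ is a prefix of }S}
\pi_t(S\mid z).
\end{equation}
This is the expected number of targets whose reference set begins with
$P$. Only targets with $\max P<t\le\min P+n$ contribute.

\begin{definition}
A rule is \emph{prospective} if, for every $P$, the count $N(P;z)$
depends only on $(z_s)_{s\le\max P}$.
\end{definition}

Later states may determine how a prefix is completed and which targets
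receive it. They may not change how often it is used.

\subsection{Prospective state matching}
\label{sec:rules}

Rules that ignore the states, such as taking the $k$ most recent scores,
are prospective. The next two procedures use the states, through a fixed
measurable partition of $\mathcal Z$ into $B$ nonempty cells.

\paragraph{Epoch rule.}
Divide time into epochs of length $\ell\ge k$. Each time $s$ in epoch
$j$ opens a set containing $s$. The set collects later visits to the
cell of $Z_s$ within that epoch until it has $k$ members. If it is still
incomplete when the epoch ends, it is filled with the first times of
epoch $j+1$. Each target in epoch $j+2$ takes the oldest unused set from
epoch $j$ that was opened in its own cell. If none remains, it takes the
oldest unused set from epoch $j$.

This is a rule with window $3\ell$. Every opened set is used exactly
once, so $N(P;z)$ is the number of opened sets with prefix $P$, and the
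rule is prospective. For stationary ergodic states, the expected
fraction of targets matched entirely within their own cell tends to one
as $\ell\to\infty$ with $k/\ell\to0$ (Appendix~\ref{app:general}).

\paragraph{Cell rule.}
Starting at time $1$, store the last $k$ scores observed in each cell,
and calibrate each target on those of its own cell. At most $Bk$
\emph{warm-up} targets have fewer than $k$ scores available. They may
receive any pre-target cutoff. This is a rolling form of Mondrian
calibration \citep{vovk2005}. It stores at most $Bk$ scores but does not
bound their age, so it lies outside the finite-window class and is
analyzed separately.

\section{Theoretical Properties of Reference-Set Rules}
\label{sec:theory}

All proofs for this section are in Appendix~\ref{app:theory}.

\begin{theorem}[Characterization of valid rules]
\label{thm:main}
For a rule with window $n$, size $k$, and any period, the following are
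equivalent.
\begin{enumerate}
\item[(a)] The rule is valid.
\item[(b)] The rule is prospective.
\item[(c)] On every null sequence,
$\bigl|\sum_{t=1}^T(c_t-\kappa)\bigr|\le2n$ for all $T$.
\end{enumerate}
If they fail, long-run coverage is strictly below $\kappa$ on a null
sequence with finitely many state values, in which each state is a
function of a periodic clock and the previous $2n$ scores.
\end{theorem}

Thus either the cumulative coverage error is bounded on every null
sequence, or the rule undercovers at a linear rate on some null
sequence. Condition (b) involves no probability model for the data and
does not mention $m$. Validity for one order statistic therefore implies
exact long-run coverage for all of them.

Averaging over targets is unavoidable. Appendix~\ref{app:converse} also
shows that if $\pi_t$ depends on the target state $z_t$ at all, then
$c_t<\kappa$ on some null sequence.

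Call a time-invariant rule \emph{order-blind} if permuting the $n$ pool
states permutes the law of the selected set in the same way. Examples
include nearest neighbors with random tie-breaking, in any metric
estimated symmetrically from the pool, and sampling without replacement
according to similarity weights.

\begin{corollary}[Time order is necessary]
\label{cor:blind}
An order-blind rule is valid if and only if it selects a uniformly
random $k$-subset of the pool, whatever the states. If $\mathcal Z$ has
at least two points, \SMSCP{} is not valid for any $k<n$ and any tie
rule.
\end{corollary}

For exchangeable data, symmetric treatment of the pool is the usual
source of validity. When states depend on past scores, that symmetry is
incompatible with any use of the states.

Null sequences also determine what happens in general, because the
variables $G_t(R_t)$ always form one. Define the matching error
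\[
\delta_t=\max_{s\in S_t}\ \sup_r|G_s(r)-G_t(r)|,
\]
with $\delta_t=0$ at warm-up targets. The predictive conditional
coverage at time $t$ is $G_t(\hat q_t)$. Let $q_t^\star$ be the
$(1-\alpha)$-quantile of $G_t$.

\begin{theorem}[Coverage under arbitrary dependence]
\label{thm:general}
Let $C=2n$ for a prospective rule and $C=Bk$ for the cell rule. Under
Assumption~\ref{ass:cont}, for every $T$,
\begin{align}
\Bigl|\frac1T\sum_{t=1}^Tc_t-\kappa\Bigr|
&\le\frac1T\sum_{t=1}^T\E\delta_t+\frac CT,
\label{eq:marginal}\\
\frac1T\sum_{t=1}^T\E|G_t(\hat q_t)-\kappa|
&\le\frac1T\sum_{t=1}^T\E\delta_t+\sqrt{\frac{v}{k+2}}+\frac CT.
\label{eq:conditional}
\end{align}
Suppose further that, for some $u,c_q>0$ and all $t$, almost surely
$G_t(q_t^\star+u)\ge1-\alpha+c_qu$ and
$G_t(q_t^\star-u)\le1-\alpha-c_qu$. Then, with
$V\sim\mathrm{Beta}(m,k+1-m)$,
\begin{equation}
\label{eq:cutoff}
\frac1T\sum_{t=1}^T
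\Pr\Bigl\{|\hat q_t-q_t^\star|>\max_{s\in S_t}|q_s^\star-q_t^\star|+u\Bigr\}
\le\Pr\{|V-(1-\alpha)|\ge c_qu\}+\frac CT,
\end{equation}
where warm-up targets count as exceedances.
\end{theorem}

Bound \eqref{eq:cutoff} is a time-averaged counterpart of the cutoff
theorem of \citet{han2026}, stated for full-history quantiles. Like that
theorem, it compares only the quantiles of the matched scores. The term
for sampling under dependence is replaced by an explicit Beta tail, and
no concentration assumption is needed.

\begin{corollary}[Matching radius of the cell rule]
\label{cor:radius}
Suppose $Z_t\in[0,1]^d$ and that distribution functions
$G(\cdot\mid z)$ satisfy, for all $t$, $z$, and $z'$,
\[
\sup_r|G_t(r)-G(r\mid Z_t)|\le\Delta,\qquad
\sup_r|G(r\mid z)-G(r\mid z')|\le L_G\|z-z'\|_2^\gamma .
\]
The cell rule with cubes of side $1/\lfloor(n/k)^{1/d}\rfloor$ stores at
most $n$ scores and satisfies
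\[
\Bigl|\frac1T\sum_{t=1}^Tc_t-\kappa\Bigr|
\le2\Delta+L_G(2\sqrt d)^\gamma(k/n)^{\gamma/d}+\frac nT .
\]
\end{corollary}

The radius has the order $(k/n)^{1/d}$ that \citet{han2026} derive for
nearest-state matching under recurrence and concentration conditions.
Here it holds along every path in the cube. The relevance condition of
Corollary~\ref{cor:radius} concerns whole distributions and in that
respect is stronger than theirs.

\section{Worst-Case Coverage of \SMSCP{}}
\label{sec:worst}

Theorem~\ref{thm:main} does not say how much coverage an invalid rule
loses. We measure this on two designs, specified and analyzed in
Appendix~\ref{app:dgp}.

\subsection{Two recurring states}

Call a rule \emph{greedy} if, whenever at least $k$ pool states equal
the target state, it selects only among them. \SMSCP{} is greedy under
every tie rule.

\begin{theorem}[Loss with two states]
\label{thm:two}
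Let $n\ge3k$ and let $\mathcal Z$ contain two distinct points. For every
greedy time-invariant rule, there is a null sequence using only these
two states whose long-run coverage is at most
\[
\kappa-\frac{v^{3/2}\sqrt k}{21\,n}.
\]
\end{theorem}

For fixed $\alpha$ and a fixed retained fraction $k/n\le1/3$, this loss
has order $k^{-1/2}$. It exceeds the rounding margin $1/(k+1)$ for large
$k$, so coverage falls below the nominal level. The cell rule with one
cell per state is greedy and has exact long-run coverage on these
sequences. The loss comes from combining greedy matching with a window
that discards scores by age.

\subsection{The local-linear state}

\begin{theorem}[Collapse of coverage]
\label{thm:collapse}
Consider \SMSCP{} with the time-index local-linear state, any $h\ge2$,
any $\varepsilon>0$, and any $1\le m\le k<n$. There is a bounded,
strictly stationary series $Y_t=\mu_t+E_t$, depending on these
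parameters, in which $\mu_t$ is $\F_{t-1}$-measurable and $E_t$ is
independent of $\F_{t-1}$ and uniform on a fixed symmetric interval,
such that with the exact predictor $\hat\mu_t=\mu_t$,
\[
c_t\le3\sqrt{(h+1)k/n}\qquad\text{for every }t.
\]
\end{theorem}

For fixed $h$, worst-case coverage therefore vanishes when $k/n\to0$,
which is the regime in which matching becomes local. This does not
contradict \citet{han2026}, whose theorem assumes uniform local
concentration. It shows that the assumption cannot simply be dropped,
even when the predictor is exact and the state omits no information
about the score. The design is adversarial and uses exponentially
separated amplitudes. It is not evidence of undercoverage on ordinary
benchmarks.

\section{Conclusion}

Among finite-window periodic rules of fixed size, the unweighted
conformal order statistic keeps its long-run guarantee on all null
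sequences exactly when the reference sets are prospective. Similarity
alone cannot provide this, and nearest-state matching can lose almost
all coverage. Similarity combined with time order can provide it, and
the time-averaged guarantees then require no condition on temporal
dependence. The characterization does not cover weighted quantiles or
rules that adjust the quantile level. We have not studied the empirical
interval scores of the prospective rules.

\appendix

\section{Proofs for Section~\ref{sec:theory}}
\label{app:theory}

Put $U_t=G_t(R_t)$. By Assumption~\ref{ass:cont}, $U_t$ is uniform on
$[0,1]$ and independent of $\F_{t-1}$. For a finite set $S$, let $U_S$
list $(U_s)_{s\in S}$ in time order, and let $U_{(m)}(S)$ be its $m$th
smallest entry. Since $G_t$ is nondecreasing, $G_t(\hat q_t)$ is the
$m$th smallest of the numbers $G_t(R_s)$, $s\in S_t$. Each is within
$\delta_t$ of $U_s$, so
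\begin{equation}
\label{eq:pit}
c_t=\E G_t(\hat q_t),\qquad
|G_t(\hat q_t)-U_{(m)}(S_t)|\le\delta_t .
\end{equation}
On a null sequence $\delta_t=0$. For a function $g$ on $[0,1]^k$, let
$g_i$ denote its integral over the last $k-i$ coordinates. Intervals of
times contain integers only.

\subsection{Prospective rules are valid}

\begin{lemma}
\label{lem:forward}
For a prospective rule and any measurable $f:[0,1]^k\to[0,1]$,
\[
\Bigl|\sum_{t=1}^T\Bigl(\E f(U_{S_t})-\int f\Bigr)\Bigr|\le2n .
\]
\end{lemma}

\begin{proof}
Let $g=f-\int f$, so that $|g|\le1$ and $g_0=0$. For $1\le i\le k$
define
\[
M_i=\sum_{|P|=i,\ 1\le\min P\le T}N(P;Z)\,g_i(U_P).
\]
Only finitely many $P$ can contribute. Write $P=P'\cup\{s\}$ with
$s=\max P$ and $s\notin P'$. Because the rule is prospective, $N(P;Z)$
is $\F_{s-1}$-measurable. So is $U_{P'}$, and hence
\[
\E[N(P;Z)g_i(U_P)]=\E[N(P;Z)g_{i-1}(U_{P'})].
\]
This gives $\E M_1=0$. For $i\ge2$, every $k$-set with prefix $P'$ has
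exactly one next element, so
$\sum_{s>\max P'}N(P'\cup\{s\};Z)=N(P';Z)$. Thus $\E M_i=\E M_{i-1}$,
and
\[
0=\E M_k=\sum_{t\in\mathbb Z}
\E\bigl[\mathbf 1\{1\le\min S_t\le T\}\,g(U_{S_t})\bigr].
\]
The indicator equals $\mathbf 1\{1\le t\le T\}$ unless
$t\in[1,n]\cup[T+1,T+n]$. These are at most $2n$ targets.
\end{proof}

Taking $f$ to be the $m$th order statistic, whose integral is $\kappa$,
and using \eqref{eq:pit} proves (b)$\Rightarrow$(c) in
Theorem~\ref{thm:main}. The implication (c)$\Rightarrow$(a) is
immediate.

\subsection{Valid rules are prospective}
\label{app:converse}

From now on let $g(u_1,\ldots,u_k)=u_{(m)}-\kappa$. The next lemma shows
that changes in the use of different prefixes cannot cancel. Its proof
isolates a highest-order term in the decomposition of
\citet{hoeffding1948}.

\begin{lemma}
\label{lem:independent}
Let $\theta$ be a finitely supported real function, not identically
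zero, on the sets of times $Q$ with $1\le|Q|\le k$. Then
$D=\sum_Q\theta(Q)g_{|Q|}(U_Q)$ satisfies
\[
\E[D\,\mathbf 1\{D<0\}]=-\tfrac12\E|D|<0 .
\]
\end{lemma}

\begin{proof}
Since $\E D=0$, it suffices to show that $D$ is not almost surely zero.
Choose $Q$ of largest size $i$ with $\theta(Q)\ne0$. Let $\Phi$ be
smooth with $\Phi(0)=\Phi(1)=0$, and put $\phi=\Phi'$, which has mean
zero. Every other set in the support of $\theta$ misses an element of
$Q$. Therefore, with $V_1,\ldots,V_k$ i.i.d.\ uniform,
\begin{equation}
\label{eq:top}
\E\Bigl[D\prod_{s\in Q}\phi(U_s)\Bigr]
=\theta(Q)\,\E\Bigl[V_{(m)}\prod_{j\le i}\phi(V_j)\Bigr].
\end{equation}

Let $H$ be the symmetric multilinear polynomial that equals
$\mathbf 1\{\sum_jx_j<m\}$ on $\{0,1\}^k$. Then
\[
V_{(m)}=\int_0^1H(\mathbf 1\{V_1\le u\},\ldots,\mathbf 1\{V_k\le u\})\,du.
\]
We have $\E\phi(V_j)=0$ and $\E[\phi(V_j)\mathbf 1\{V_j\le u\}]=\Phi(u)$.
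By multilinearity and symmetry, the last expectation in \eqref{eq:top}
is
\[
\int_0^1\Phi(u)^i\,(\partial_1\cdots\partial_iH)(u,\ldots,u)\,du
=\frac{(k-i)!}{k!}\int_0^1\Phi(u)^i\,\Psi^{(i)}(u)\,du,
\]
where $\Psi(u)=H(u,\ldots,u)=\Pr\{\mathrm{Bin}(k,u)<m\}$. The derivative
\[
\Psi'(u)=-k\binom{k-1}{m-1}u^{m-1}(1-u)^{k-m}
\]
has degree $k-1$, so $\Psi^{(i)}$ is a nonzero polynomial. Choose
$\Phi\ge0$, not identically zero, supported on an interval where
$\Psi^{(i)}$ does not vanish. Then \eqref{eq:top} is nonzero.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Theorem~\ref{thm:main}]
Suppose the rule is not prospective. After shifting the time origin,
there are a set $P$ with $\max P=0$ and paths $z,z'$ that agree up to
time $0$ but satisfy $N(P;z)\ne N(P;z')$. These counts depend only on
the coordinates in $(-n,n]$. Fix a multiple $L\ge2n$ of the period. By
changing the other coordinates, we may assume that $z$ is $L$-periodic
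and that $z'=z$ outside $(0,n]$.

Let $R_t=U_t$ be i.i.d.\ uniform, with their natural filtration. Define
\begin{equation}
\label{eq:D}
D=\sum_{t=1}^L\sum_S\{\pi_t(S\mid z')-\pi_t(S\mid z)\}\,
\E[g(U_S)\mid\F_0].
\end{equation}
The conditional expectation equals $g_{|Q|}(U_Q)$, where
$Q=S\cap(-\infty,0]\subseteq(-n,0]$, and it vanishes if $Q$ is empty.
Collecting terms by $Q$ puts $D$ in the form of
Lemma~\ref{lem:independent}. Since $\max P=0$, we have $Q=P$ exactly when
$P$ is a prefix of $S$. Hence $\theta(P)=N(P;z')-N(P;z)\ne0$.

Let the states follow $z'$ on $(0,n]$ if $D<0$, and $z$ otherwise. Do
the same on every interval $(jL,jL+n]$, using the shifts of $D$ and $z'$
by $jL$. At all other times let the states follow $z$. Each state takes
finitely many values and is determined by $t\bmod L$ and the previous
$2n$ scores, so this is a null sequence of the stated form.

Targets in $(0,L]$ see only states in $(-n,L]$. As $L\ge2n$, this
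interval meets no switching interval other than $(0,n]$. Since
$\E g(U_S)=0$ for every fixed $S$, \eqref{eq:pit} gives
\begin{align}
\sum_{t=1}^L(c_t-\kappa)
&=\E\Bigl[\mathbf 1\{D<0\}\sum_{t=1}^L\sum_S
\{\pi_t(S\mid z')-\pi_t(S\mid z)\}\,g(U_S)\Bigr]\nonumber\\
&=\E[D\,\mathbf 1\{D<0\}]=-\tfrac12\E|D|.
\label{eq:loss}
\end{align}
The sequence $c_t$ is $L$-periodic. Its long-run average is therefore
$\kappa-\E|D|/(2L)$, which is less than $\kappa$ by
Lemma~\ref{lem:independent}.
\end{proof}

For the claim about a single target, suppose $z,z'$ differ only at time
$t$ and $\pi_t(\cdot\mid z)\ne\pi_t(\cdot\mid z')$. Apply
Lemma~\ref{lem:independent} with
$\theta(S)=\pi_t(S\mid z')-\pi_t(S\mid z)$. Follow $z'$ if $D<0$ and $z$
otherwise. Then $c_t-\kappa=\E[D\,\mathbf 1\{D<0\}]<0$.

\subsection{Order-blind rules}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
Uniform subsampling is prospective. Conversely, let an order-blind rule
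be valid, and hence prospective. For a $k$-set $S\subseteq[-n,-1]$
containing $-n$,
\[
N(S;z)=\sum_{\max S<t\le0}\pi_t(S\mid z).
\]
Only the term $t=0$ can involve $z_0$. So $\pi_0(S\mid z)$ does not
depend on $z_0$. By permutation symmetry this holds for every $S$, and
by time invariance no $\pi_t$ depends on $z_t$.

Now take $S$ containing $-n$ but not $-1$, which is possible because
$k<n$. The term $t=-1$ does not depend on $z_{-1}$ by the first step,
and earlier terms cannot involve it. The sum does not depend on $z_{-1}$
either, so neither does $\pi_0(S\mid z)$. By symmetry, $\pi_0(S\mid z)$
depends on no state outside $S$, for every $S$. Thus
\[
\pi_0(S\mid z)=\binom nk^{-1}+\psi(z_S)
\]
for a symmetric function $\psi$ with $\sum_S\psi(z_S)=0$ for every pool.

Fix $a\in\mathcal Z$. We show by induction on $i=0,\ldots,k$ that
$\psi(x_1,\ldots,x_i,a,\ldots,a)=0$. Use the pool
$(x_1,\ldots,x_i,a,\ldots,a)$. Subsets that miss one of the first $i$
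positions contribute zero by induction. The remaining
$\binom{n-i}{k-i}\ge1$ subsets each contribute
$\psi(x_1,\ldots,x_i,a,\ldots,a)$, which must therefore vanish. The case
$i=k$ gives $\psi=0$.

For \SMSCP{}, let $z_{-n}=a$ and let the other $n-1\ge k$ pool states
equal $b\ne a$. Target $0$ selects time $-n$ if $z_0=a$, and does not if
$z_0=b$. So $N(\{-n\};z)$ depends on $z_0$, and the rule is not
prospective.
\end{proof}

\subsection{General sequences and the two matching rules}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first prove the analogue of Lemma~\ref{lem:forward} for the cell
rule. Redefine the states after time $T$ so that they cycle through the
cells. This affects no target up to $T$. For $1\le s\le T$, let $S^s$
consist of $s$ and the next $k-1$ visits to its cell. Whether a time $r$
is the $i$th element of $S^s$ is determined by $\F_{r-1}$. Successive
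conditioning shows that $U_{S^s}$ is uniform on $[0,1]^k$, so
$\sum_{s=1}^T\E f(U_{S^s})=T\int f$.

If there are $J\le Bk$ warm-up targets, the reference sets of the other
$T-J$ targets are distinct members of $S^1,\ldots,S^T$. Assign arbitrary
values in $[0,1]$ to $f(U_{S_t})$ at warm-up targets. The sums
$\sum_{t=1}^Tf(U_{S_t})$ and $\sum_{s=1}^Tf(U_{S^s})$ then share all but
$J$ terms each, so they differ by at most $Bk$. Thus
Lemma~\ref{lem:forward} holds with $Bk$ in place of $2n$. In each
application below, we assign to a warm-up target the quantity being
averaged.

By \eqref{eq:pit}, the choice $f(x)=x_{(m)}$ gives \eqref{eq:marginal}.
The choice $f(x)=|x_{(m)}-\kappa|$ gives \eqref{eq:conditional}, because
$V$ has mean $\kappa$ and variance $v/(k+2)$.

For \eqref{eq:cutoff}, suppose $|U_{(m)}(S_t)-(1-\alpha)|<c_qu$. At
least $m$ times $s\in S_t$ have $U_s<1-\alpha+c_qu$, and hence
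$R_s<q_s^\star+u$. At least $k-m+1$ have $U_s>1-\alpha-c_qu$, and hence
$R_s>q_s^\star-u$. It follows that
\[
\min_{s\in S_t}q_s^\star-u<\hat q_t<\max_{s\in S_t}q_s^\star+u .
\]
Now take $f(x)=\mathbf 1\{|x_{(m)}-(1-\alpha)|\ge c_qu\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
There are $B\le n/k$ cubes, each of diameter at most
$2\sqrt d\,(k/n)^{1/d}$. The triangle inequality gives
$\delta_t\le2\Delta+L_G(2\sqrt d)^\gamma(k/n)^{\gamma/d}$. Apply
\eqref{eq:marginal}.
\end{proof}

It remains to verify the matching property of the epoch rule. Fix
$\eta\in(0,1)$ and assume the states are stationary and ergodic. By the
ergodic theorem, with probability tending to one, no cell has more
visits in the first $\lfloor(1-\eta)\ell\rfloor$ times of epoch $j+2$
than in all of epoch $j$. On this event, each of those targets receives
a set opened in its own cell. At most $B(k-1)$ sets were incomplete at
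the end of epoch $j$, and all others lie within one cell. The expected
fraction of targets not matched within their own cell is therefore at
most $\eta+Bk/\ell+o(1)$, and $\eta$ is arbitrary.

\section{Data-Generating Processes for Section~\ref{sec:worst}}
\label{app:dgp}

\subsection{Two-state design: proof of Theorem~\ref{thm:two}}

Let $a\ne b$ be the two states, and put $L=2n$ and $A=(-k,0]$. Let $z$
be the $L$-periodic path equal to $a$ on $A$ and its shifts, and to $b$
elsewhere. Let $z'$ equal $a$ also on $(0,k]$. Use the null sequence of
Appendix~\ref{app:converse}. By \eqref{eq:loss}, its long-run coverage
is $\kappa-\E|D|/(4n)$.

Along either path, every pool contains at least $n-2k\ge k$ states equal
to $b$. A target in state $b$ therefore selects no time in $A$. The
targets in $(L-k,L]$ have state $a$, but their pools do not meet $A$.
The only terms of \eqref{eq:D} that involve $U_A$ thus come from the
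targets $t=1,\ldots,k$ along $z'$. By greediness, such a target selects
a set $S\subseteq(-k,t)$, which has $|S\cap A|\ge k-t+1$.

Hence $D=D_1+D_2$, where
\[
D_1=\sum_{t=1}^k\sum_S\pi_t(S\mid z')\,\E[g(U_S)\mid U_A]
\]
and $D_2$ has mean zero and is independent of $U_A$. Jensen's inequality
gives $\E|D|\ge\E|D_1|$.

Uniform order statistics satisfy
$\operatorname{Cov}(V_{(i)},V_{(j)})=i(k+1-j)/\{(k+1)^2(k+2)\}$ for
$i\le j$. Summing these covariances gives
\[
k\operatorname{Cov}(V_{(m)},V_1)=\frac{v(k+1)}{2(k+2)}\ge\frac v3 .
\]
With $W=\sum_{s\in A}(U_s-\tfrac12)$, we obtain
\[
\E[D_1W]\ge\frac{v}{3k}\sum_{t=1}^k(k-t+1)\ge\frac{kv}6 .
\]
Also $\|D_1\|_2\le k\sqrt{v/(k+2)}\le\sqrt{kv}$ and
$\E W^4\le3(k/12)^2$. H\"older's inequality gives
$(\E[D_1W])^2\le\|D_1\|_1\|D_1\|_2\|W\|_4^2$, and so
\[
\E|D_1|\ge\frac{(kv/6)^2}{\sqrt{kv}\,\sqrt3\,k/12}
=\frac{v^{3/2}\sqrt k}{3\sqrt3}.
\]
The theorem follows because $12\sqrt3<21$. \qed

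\subsection{Local-linear design: proof of Theorem~\ref{thm:collapse}}

The series first separates $k$ small scores from the others by
bisection. This is the standard adversary for thresholds
\citep{littlestone1988}; see \citet{bhattacharjee2025} for adaptive
sampling that creates such patterns for nearest neighbors. The series
then approaches these $k$ points so quickly that they remain the nearest
states for the rest of a cycle. Put $u=\sqrt{(h+1)k/n}$. We may assume
$u<1$.

\paragraph{State weights.}
The state is $Z_t=\sum_{i=1}^hw_iY_{t-i}$, where
\[
w_i=\Bigl(\frac1h,0\Bigr)+\Bigl(i-\frac{h+1}2\Bigr)e,\qquad
e=-\frac{12}{h(h^2-1)}\Bigl(\frac{h+1}2,\ c\Bigr),
\]
and $c>0$ accounts for any standardization of the time offsets. We use
three facts.
\begin{enumerate}
\item[(i)] Every $w_i$ is nonzero.
\item[(ii)] Every tail sum $\sum_{i=j}^hw_i$ is nonzero. It equals
$(1,0)$ for $j=1$ and has negative second coordinate for $j>1$.
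\item[(iii)] $\langle w_h,w_i\rangle$ is strictly increasing in $i$.
Indeed, the first coordinate of $w_h$ is $-2/h$ and the second is
negative, so $\langle w_h,e\rangle>0$.
\end{enumerate}
Choose $\xi>0$ with $(1+\xi)\langle w_h,w_{h-1}\rangle<\|w_h\|^2$.

\paragraph{Mean process.}
Let $E_t$ be i.i.d.\ uniform on $[-\sigma,\sigma]$. Call time $t$
\emph{low} if $|E_t|\le\sigma u$, an event of probability $u$. Divide
time into cycles of length $n$ and set $\mu_t=\eta(o_t+\nu_t)$. The
offset $o_t$ alternates between $0$ and $M$ from one cycle to the next.
Within a cycle, indexed by $1,\ldots,n$, the term $\nu_t$ has two
phases.

The \emph{search phase} consists of trials of length $h+1$. In trial
$j$, $\nu$ takes the values $(x_j,0,\ldots,0)$, where $x_j=1+\xi y_j$.
The last time of a trial is its \emph{candidate}. Start with $y_1=1/2$.
Put $y_{j+1}=y_j-2^{-j-1}$ if candidate $j$ is low, and
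$y_{j+1}=y_j+2^{-j-1}$ otherwise. Then $1<x_j<1+\xi$, and every low
candidate has a larger $x_j$ than every candidate that is not low. The
search stops after $k$ low candidates, or when the cycle ends.

The \emph{approach phase} begins at the next time $\tau$ and sets
$\nu_t=\Lambda^{n+1-t}$ for $\tau\le t\le n$. Call the targets $t$ with
$\tau+h+1\le t\le n$ \emph{late}. Both $\mu_t$ and the event that $t$ is
late are determined before time $t$. We choose $\Lambda$, $M$, $\eta$,
and $\sigma$ in that order.

\paragraph{Matched sets.}
We claim that every late target selects exactly the $k$ low candidates
of its cycle. First take $\eta=1$, omit the errors from the states, use
Euclidean distance, and subtract the current offset. As
$\Lambda\to\infty$, a late target has state
\[
Z_t=\lambda\{w_h+O(1/\Lambda)\},\qquad\lambda=\nu_{t-h}\ge\Lambda .
\]
Its pool consists of three groups.

Times in $[h+1,\tau]$ have states of the form $y=0$ or $y=x_jw_i$, with
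$i=h$ exactly at the candidates. These lie at distance $O(\lambda)$ from
$Z_t$, and
\[
\|Z_t-y\|^2=\|Z_t\|^2-2\lambda\{\langle w_h,y\rangle+O(1/\Lambda)\}.
\]
By (iii), the choice of $\xi$, and the bisection, the low candidates
have strictly larger $\langle w_h,y\rangle$ than all other states in
this group. The possible values of $y$ form a finite set that does not
depend on $\Lambda$. So for large $\Lambda$, the low candidates are
strictly the nearest $k$ in the group.

At a time $s\in(\tau,t)$, the state is dominated by the term containing
$\nu_{\max(\tau,s-h)}\ge\Lambda\lambda$. By (i), its norm is at least a
positive constant times $\Lambda\lambda$. For large $\Lambda$, it is
farther from $Z_t$ than the whole first group.

The remaining pool times are $1,\ldots,h$ of the current cycle and
$t,\ldots,n$ of the previous one. Since $t>h$, each of their states is
$\pm M$ times a tail sum of the $w_i$, plus a term bounded independently
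of $M$. By (ii), they too are farther than the first group once $M$ is
large.

The claim now rests on finitely many strict inequalities between
distances. Multiplying all states by $\eta$ preserves them and gives
$\widehat\Sigma_t=\varepsilon I+O(\eta^2)$. For small $\eta$, they
therefore hold for the Mahalanobis distance as well. By continuity, they
still hold when the errors are restored with $\sigma$ small enough. This
proves the claim.

\paragraph{Coverage.}
At a late target $\hat q_t\le\sigma u$, so its conditional coverage is
at most $u$. Let $J$ be the number of trials that an untruncated search
would need, so that $\E J=k/u$. At most $(J+1)(h+1)$ targets in a cycle
are not late. Average coverage over a cycle is thus at most
\[
u+\frac{(k/u+1)(h+1)}n\le2u+u^2\le3u .
\]
Finally, shift time by an independent uniform element of
$\{1,\ldots,2n\}$, and include this shift in every $\F_t$. The resulting
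series is bounded and strictly stationary, and each $c_t$ equals the
average over two cycles. \qed

\end{document}
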